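# Aggregating Inductive Expertise by Reduction to a Single Failure

Claude

*Autonomous unpublished manuscript*

An $[n,m]$-aggregator receives the programs of $m$ inductive inference machines and must identify a text in the limit whenever at least $n$ of them do. Osherson, Stob, and Weinstein showed that, for exact identification, such aggregation is possible over all texts if $n/m>2/3$, over the same sets of texts as $[2,3]$-aggregation if $1/2<n/m\le 2/3$, and over strictly fewer sets if $n/m\le 1/2$. The present paper gives a short, self-contained proof. One induction, borrowed from the theory of threshold formulas, replaces their partly sketched case analysis and reduces the theorem to teams of two, three, and four machines.

## 1. INTRODUCTION

Suppose that you employ $m$ consultants, each of whom studies the same stream of data and keeps revising a theory of its source. You are assured that at least $n$ of them will settle on correct theories, but you are not told which ones. Your task is to settle on a correct theory yourself.

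Suppose also that you know how to manage a committee of three when at most one member fails. This skill suffices for any staff in which a majority succeeds. Write down the groups of $n$ consultants who might be the successful ones. If at most two groups are listed, they share a consultant, and you may simply follow that person. Otherwise appoint three deputies, and give each a copy of the list with a different group struck out. At most one deputy has lost the right group, so the deputies form a committee that you can manage. Each deputy has a shorter list and proceeds in the same way.

This argument settles the difficult part of the threshold theorem of Osherson, Stob, and Weinstein (1986, henceforth OSW). By that theorem I mean their Proposition 8.C, the final and most general result of their paper. Its central assertion is that all success ratios in $(1/2,2/3]$ are equivalent for aggregation. OSW argue by induction on $m$, with cases depending on $m$ modulo 4. They treat $m=5$ by a table of triples, outline the case $m=4k+1$, and report that $m=4k+3$ requires many special verifications, which they omit. I know of no complete published proof.

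The proof given here has two parts. Section 3 shows that every positive ratio $n/m<1$ is equivalent to one of the form $k/(k+1)$, so that only one failure need be tolerated. Section 4 treats the three small cases that matter. Section 5 then proves that the bound $2/3$ is sharp, in the strong form of OSW's Propositions 4.A and 4.B. Whereas OSW quote their two basic nonidentifiability results from elsewhere, nothing is assumed below beyond the $s$-$m$-$n$ theorem and the recursion theorem.

The induction just described is not new as combinatorics. It goes back to Baker and Pixley (1975) in universal algebra, and it underlies the player simulation of Hirt and Maurer (2000) and Cohen et al. (2013). It appears in essentially the present form in Kozachinskiy and Podolskii (2020, Sect. 1.5). Its application to the threshold theorem is the main contribution of this paper. The devices of repeating team members, nesting aggregators, and combining conjectures by majority or union are all in OSW. The sources of the two diagonal arguments are noted where they occur.

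Later work on teams, such as Pitt and Smith (1988) and Jain and Sharma (1995, 1996), compares the collections of functions or languages that teams can identify. That is a different question. For example, teams with 5 successes out of 8 identify more collections of languages than teams with 2 out of 3 (see the survey of Ambainis, 1999), although the two kinds of team are equally hard to aggregate.

## 2. PRELIMINARIES

Let $N$ be the set of natural numbers. Fix an acceptable indexing $\varphi_0,\varphi_1,\dots$ of the partial recursive functions. The domain of $\varphi_i$ is $W_i$, and $W_{i,s}$ is the finite part of $W_i$ enumerated in $s$ steps. The recursion theorem is used in the following form: if the sets $V_x$ are r.e. uniformly in $x$, then $W_x=V_x$ for some $x$ (see Rogers, 1967).

A *text* for an r.e. set $L$ is an infinite sequence $t$ of numbers and blanks whose set of numbers, $\operatorname{rng}(t)$, is $L$. Its initial segment of length $s$ is $\bar t_s$. The set of finite sequences of numbers and blanks is SEQ, and $\operatorname{lh}(\sigma)$ is the length of $\sigma\in\mathrm{SEQ}$.

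Fix a recursive bijection $\langle\cdot,\cdot\rangle:N^2\to N$, and identify each function with its coded graph. A set is *single-valued* if it contains no $\langle u,y\rangle$ and $\langle u,y'\rangle$ with $y\ne y'$. The class of all texts is $\mathcal T_{\mathrm{RE}}$. The class of texts for total recursive functions is $\mathcal T_{\mathrm{svt}}$.

A *machine* is a partial recursive function $\psi$ from SEQ to $N$. It *converges on $t$ to $j$* if $\psi(\bar t_s)$ is defined for all $s$ and equals $j$ for all large $s$. It *identifies* $t$ if moreover $W_j=\operatorname{rng}(t)$. Machines are often referred to by their indices, and $c(x)$ denotes an index, computed from $x$, for the machine that always conjectures $x$. A *team* is a tuple $\mathbf i=(i_1,\dots,i_m)$ of indices. Members are counted by position, so repetitions count separately.

**DEFINITION 2.A** (OSW). Let $\mathcal E\subseteq\mathcal T_{\mathrm{RE}}$.

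(i) A computable $\Theta:N^m\times\mathrm{SEQ}\to N$ *$[n,m]$-aggregates over* $\mathcal E$ if, for every $t\in\mathcal E$ and every $\mathbf i\in N^m$, the machine $\Theta(\mathbf i,\cdot)$ identifies $t$ whenever at least $n$ members of $\mathbf i$ do.

(ii) $[n,m]$ is the collection of all $\mathcal E$ over which some computable $\Theta$ $[n,m]$-aggregates.

We assume $m\ge1$ and $0\le n\le m$ throughout; for $n>m$ the requirement on $\Theta$ is vacuous. By the following standard fact, it makes no difference whether $\Theta$ is required to be total.

**LEMMA 2.A.** *From an index for a machine $\psi$ one can compute an index for a total machine $\psi^*$ such that, whenever $\psi$ converges on $t$ to $j$, so does $\psi^*$.*

*Proof.* Let $\psi^*(\sigma)=\psi(\tau)$, where $\tau$ is the longest initial segment of $\sigma$ on which $\psi$ halts within $\operatorname{lh}(\sigma)$ steps. If there is no such $\tau$, let $\psi^*(\sigma)=0$. Along a text on which $\psi$ converges, the length of $\tau$ tends to infinity. ∎

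## 3. REDUCTION TO A SINGLE FAILURE

The theorem to be proved is as follows. The last sentence of (iii) is a small addition to OSW's statement.

**PROPOSITION 3.A.**

(i) *If $n/m>2/3$, then $\mathcal T_{\mathrm{RE}}\in[n,m]$.*

(ii) *If $1/2<n/m\le2/3$, then $[n,m]=[2,3]$.*

(iii) *If $n/m\le1/2$, then $[n,m]\subsetneq[2,3]$. If also $n\ge1$, then $[n,m]=[1,2]$.*

The proof rests on two lemmas. The first contains all of the combinatorics.

**LEMMA 3.A.** *Let $k\ge1$.*

(i) *If $n/m\le k/(k+1)$, then $[n,m]\subseteq[k,k+1]$.*

(ii) *If $n/m>(k-1)/k$, then $[k,k+1]\subseteq[n,m]$.*

*Proof.* (i) Given a team of $k+1$, repeat it cyclically to fill $m$ places, and apply the $[n,m]$-aggregator. The integer $m-n$ is at least $m/(k+1)$, so each member fills at most $\lceil m/(k+1)\rceil\le m-n$ places. Hence, if at most one member fails, at least $n$ places hold successful machines.

(ii) Let $\Omega$ $[k,k+1]$-aggregate over $\mathcal E$. For each family $\mathcal A$ of $n$-element subsets of $\{1,\dots,m\}$, we construct a computable $\Theta_{\mathcal A}$ with the following property:

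> If $t\in\mathcal E$, $A\in\mathcal A$, and $i_p$ identifies $t$ for every $p\in A$, then $\Theta_{\mathcal A}(\mathbf i,\cdot)$ identifies $t$.

The family of all $n$-element subsets then yields the desired aggregator. The construction is by induction on $|\mathcal A|$.

If $|\mathcal A|\le k$, the complements of the sets in $\mathcal A$ cover at most $k(m-n)<m$ points. So some $p$ lies in every set in $\mathcal A$. Put $\Theta_{\mathcal A}(\mathbf i,\sigma)=\varphi_{i_p}(\sigma)$.

Otherwise choose distinct $A_0,\dots,A_k\in\mathcal A$. By the $s$-$m$-$n$ theorem, there are total recursive $g_0,\dots,g_k$ such that $g_r(\mathbf i)$ is an index for $\Theta_{\mathcal A-\{A_r\}}(\mathbf i,\cdot)$. Put
$$\Theta_{\mathcal A}(\mathbf i,\sigma)=\Omega\big(g_0(\mathbf i),\dots,g_k(\mathbf i),\sigma\big).$$
Let $t$, $A$, and $\mathbf i$ be as in the stated property. The set $A$ belongs to $\mathcal A-\{A_r\}$ for all but at most one $r$. So at least $k$ of the machines $g_r(\mathbf i)$ identify $t$, and therefore $\Theta_{\mathcal A}(\mathbf i,\cdot)$ does. ∎

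The second lemma concerns three small teams. It is proved in Section 4.

**LEMMA 3.B.** (i) $\mathcal T_{\mathrm{RE}}\in[3,4]$. (ii) $\mathcal T_{\mathrm{svt}}\in[2,3]$. (iii) $\mathcal T_{\mathrm{svt}}\notin[1,2]$.

*Proof of Proposition 3.A.* (i) Lemma 3.A(ii) with $k=3$ gives $[3,4]\subseteq[n,m]$. Now apply Lemma 3.B(i).

(ii) This is Lemma 3.A with $k=2$.

(iii) Lemma 3.A with $k=1$ gives $[n,m]\subseteq[1,2]$, with equality if $n\ge1$. Lemma 3.A(i) with $k=2$ gives $[n,m]\subseteq[2,3]$. By Lemma 3.B, $\mathcal T_{\mathrm{svt}}$ belongs to $[2,3]$ but not to $[1,2]$, and hence not to $[n,m]$. ∎

## 4. SMALL TEAMS

The two positive parts of Lemma 3.B use the same rule. First make the members of the team total by Lemma 2.A. Then, on input $\sigma$, *set aside the member that has changed its conjecture most often along $\sigma$*, taking the first such member in case of a tie.

Suppose that at most one member fails to identify $t$. If some member does not converge on $t$, its count of changes tends to infinity while the other counts stay bounded. If all members converge, all counts are eventually constant. In either case, from some point on the same member is always set aside, and all the retained members converge.

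*Proof of Lemma 3.B(i).* Let $a_1,a_2,a_3$ be the current conjectures of the three retained members. Conjecture an index, computed from $(a_1,a_2,a_3)$, for the set of numbers lying in at least two of $W_{a_1},W_{a_2},W_{a_3}$. Eventually the triple is fixed, and at least two of these sets equal $\operatorname{rng}(t)$. The conjecture is then fixed and correct. ∎

*Proof of Lemma 3.B(ii).* Let $a,b$ be the current conjectures of the two retained members, and let $s=\operatorname{lh}(\sigma)$. If $W_{a,s}\cup W_{b,s}$ is single-valued, conjecture an index, computed from $(a,b)$, for $W_a\cup W_b$. Otherwise repeat the current conjecture of the member set aside.

Eventually $a$ and $b$ are fixed, and one of them is an index for the total function $\operatorname{rng}(t)$. If $W_a\cup W_b$ is single-valued, it equals $\operatorname{rng}(t)$, because a total function has no proper single-valued extension. If it is not, then from some point on we follow the member set aside. That member identifies $t$, because the one permitted failure has occurred among the other two. ∎

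The negative part adapts the nonunion argument of Barzdin (1974) and Blum and Blum (1975).

*Proof of Lemma 3.B(iii).* Suppose that a total $\Theta$ $[1,2]$-aggregates over $\mathcal T_{\mathrm{svt}}$. Let $z$ be a machine that identifies every text for a function with finitely many nonzero values. Such a machine conjectures that all values are zero apart from the nonzero ones seen so far, computing its index from that finite set of pairs alone. Put $M_x=\Theta(c(x),z,\cdot)$.

Call a sequence *orderly* if it has the form $\langle0,y_0\rangle,\langle1,y_1\rangle,\dots$. Every finite orderly $\sigma$ has a finite orderly extension $\tau$ with $M_x(\tau)\ne M_x(\sigma)$. Indeed, $\sigma$ extends to orderly texts for two different functions with finitely many nonzero values. Since $M_x$ identifies both texts, it cannot keep the conjecture $M_x(\sigma)$ on both.

Start with the empty sequence and repeatedly search for such an extension. This produces, effectively in $x$, a text $t^x\in\mathcal T_{\mathrm{svt}}$ on which $M_x$ does not converge. By the recursion theorem, $W_x=\operatorname{rng}(t^x)$ for some $x$. But then $c(x)$ identifies $t^x$, so $M_x$ must do so as well, a contradiction. ∎

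This completes the proof of Proposition 3.A.

## 5. SHARPNESS

It remains to see that $2/3$ cannot be lowered in Proposition 3.A(i). One argument covers both of the accuracy criteria used by OSW.

**DEFINITION 5.A.** An index $j$ is *INT-correct* for $L$ if $W_j=L$. It is *FINT-correct* for $L$ if $W_j$ and $L$ differ finitely. Let $\mathcal C$ be INT or FINT.

(i) A machine *$\mathcal C$-identifies* $t$ if it converges on $t$ to an index that is $\mathcal C$-correct for $\operatorname{rng}(t)$.

(ii) A team *$\mathcal C$-identifies* $t$ if all of its members are defined on every $\bar t_s$ and more than half of them $\mathcal C$-identify $t$.

(iii) A team is *$\mathcal C$-replaceable* if some single machine $\mathcal C$-identifies every text that the team does.

The next result is OSW's Proposition 4.B, which implies their Proposition 4.A. Its proof combines the recursion theorem with Gold's (1967) contrast between $N$ and its finite subsets. Related impossibility results for the synthesis of learners appear in Osherson, Stob, and Weinstein (1988) and Baliga, Case, and Jain (1999).

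**PROPOSITION 5.A.** *Let $m\ge3$ be odd, and let $\mathcal C$ be INT or FINT. There is no computable $\Theta$ such that, for every $\mathcal C$-replaceable $\mathbf i\in N^m$, the machine $\Theta(\mathbf i,\cdot)$ $\mathcal C$-identifies every text that $\mathbf i$ $\mathcal C$-identifies.*

*Proof.* Fix an index $\nu$ for $N$. Let $r(x)$ be an index, computed from $x$, for the following total machine. On input $\sigma$, it finds the least $u\notin W_{x,\operatorname{lh}(\sigma)}$. It conjectures $\nu$ if $u$ occurs in $\sigma$, and $x$ otherwise.

If $W_x\ne N$, then $u$ stabilizes to the least nonmember of $W_x$, so $r(x)$ identifies every text for $N$ and every text for $W_x$. If $W_x=N$, then both $c(\nu)$ and $c(x)$ identify these texts. In either case, every text for $N$ or for $W_x$ is identified by at least two members of the triple $(c(\nu),c(x),r(x))$.

Let $\mathbf i_x$ repeat this triple cyclically through $m$ places. Each member fills at most $\lceil m/3\rceil<m/2$ places. So $\mathbf i_x$ $\mathcal C$-identifies a text exactly when at least two members of the triple do.

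This team is $\mathcal C$-replaceable. If $\nu$ is $\mathcal C$-correct for $W_x$, the two constant machines succeed on the same texts, and $c(\nu)$ replaces the team. Otherwise they never both succeed, and $r(x)$ replaces it.

Suppose that $\Theta$ exists. By Lemma 2.A we may take it to be total. Then $M_x=\Theta(\mathbf i_x,\cdot)$ $\mathcal C$-identifies every text for $N$ or for $W_x$. Let $\sigma^0$ be empty. Given $\sigma^s$, search for an extension $\sigma^{s+1}$ with $M_x(\sigma^{s+1})\ne M_x(\sigma^s)$. The set of numbers occurring in these sequences is r.e. uniformly in $x$. By the recursion theorem, fix $x$ for which this set is $W_x$.

If every search succeeds, the $\sigma^s$ form a text for $W_x$ on which $M_x$ does not converge, a contradiction. If the search from $\sigma^s$ fails, then $W_x$ is the finite set of numbers in $\sigma^s$. So $\sigma^s$ extends both to a text for $W_x$ and to a text for $N$, and $M_x$ converges to the same index on both. But no index is $\mathcal C$-correct for both a finite set and $N$. ∎

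**COROLLARY 5.A.** *$\mathcal T_{\mathrm{RE}}\in[n,m]$ if and only if $n/m>2/3$.*

*Proof.* Proposition 5.A with $m=3$ and $\mathcal C=\mathrm{INT}$ gives $\mathcal T_{\mathrm{RE}}\notin[2,3]$. Now apply Proposition 3.A. ∎

## 6. CONCLUDING REMARKS

For exact identification and $1\le n\le m$, there are thus exactly three collections $[n,m]$, namely
$$[1,2]\subsetneq[2,3]\subsetneq[3,4].$$
The last contains every set of texts.

The proof of Lemma 3.A makes no use of the meaning of identification. It applies unchanged, for instance, when finitely many errors are tolerated. Only the small cases need to be examined afresh for a new accuracy criterion.

Finally, the induction was chosen for brevity, and it nests a great many copies of the basic aggregator. For $k=2$, the polynomial-size formulas of three-input majority gates given by Kozachinskiy and Podolskii (2020) could be used instead, at the price of a much harder construction.
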